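# Countable Alternative Theorems and Property (C): Counterexamples under ♦ to Problems of Corson and Pol

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the inconsistency of an infinite system of constraints in a Banach space is certified by countably many of them. For convex systems this is Corson's property (C), and for weakly lower semicontinuous systems it is the weak Lindelöf property. Assuming Jensen's principle ♦, we construct for each $n\ge1$ a Banach space $Y$ such that $Y^n$ is weakly Lindelöf, $Y^{n+1}$ is not, and the dual ball of $Y$ is not countably tight. Thus Corson's problem on squares and Pol's problem on tightness consistently have negative answers. An Asplund counterexample to Pol's problem exists under ♣, and also in a model of Martin's axiom with the negation of the continuum hypothesis. Without extra axioms we show that, among Asplund spaces with monolithic dual ball, property (C) characterizes those in which Cottle's constraint qualification is equivalent to uniform positive independence of Mordukhovich subgradients. Whether Mordukhovich subdifferentials must then be weak* closed is undecidable, provided the Proper Forcing Axiom is consistent.

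**Keywords** Alternative theorems · Corson's property (C) · Weakly Lindelöf space · Mordukhovich's subdifferential · Constraint qualification · Banach (Asplund) space · Weak* topology

**Mathematics Subject Classifications (2020)** 46B26 · 49J52 · 03E35 · 54D20

## 1 Introduction

An alternative theorem says that a system either has a solution or admits a certificate of inconsistency. Asadi and Soleimani-damaneh [2] proved such theorems for arbitrary families of linear constraints, with certificates lying in weak* closed convex sets. In the proof of their Theorem 7, a point of a weak* closure is reached by a sequence. A net would serve equally well there, but the step raises a basic question: when can a certificate be built from countably many constraints?

Two old problems ask how far such a reduction extends. The terms are defined in Section 2.

* **Pol's problem** ([19]; see [13]). Does property (C) imply that the dual ball is countably tight? In other words, do countable certificates for linear systems give countable certificates for disjunctive ones?
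* **Corson's problem** ([8]; see [7]). If $Y$ is weakly Lindelöf, is $Y\times Y$ weakly Lindelöf? In other words, do countable certificates for systems in one unknown give them for systems in two unknowns?

Pol's problem has a positive answer for the spaces $C(K\times K)$ [17], for all $C(K)$ under Martin's axiom with the negation of the continuum hypothesis (MA+¬CH) [9], and for all Banach spaces under the Proper Forcing Axiom (PFA) [13]. The examples built under CH in [3] separate some related sequential properties, but their dual balls are countably tight. Corson's problem has a positive answer for dual spaces [7, 15]. To our knowledge, no consistent counterexample to either problem was known.

Under ♦ we answer both problems negatively with one space (Theorem 8). It consists of sections of a bundle over $\omega_1$, and the Borsuk–Ulam theorem is what distinguishes $n$ unknowns from $n+1$. A second example, for Pol's problem alone, is an Asplund space and needs only ♣ (Theorem 10). Together with [13], this makes Pol's problem independent of ZFC, provided PFA is consistent. We do not know whether Corson's problem has a counterexample in ZFC, and we settle neither problem within the class of $C(K)$ spaces.

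The same issues arise in nonsmooth analysis, because Mordukhovich's subdifferential is sequential and nonconvex. Theorem 9 of [2] assumes that a convex hull of such subdifferentials is weak* closed, and its proof takes limits of their elements. For Asplund spaces with monolithic dual ball, we show that the limit passage is valid, and that norm closure can replace weak* closure exactly when the space has property (C) (Theorem 11).

Section 2 collects definitions and known results. The counterexamples are constructed in Section 3, and Section 4 treats constraint qualifications.

## 2 Preliminaries

All spaces are real. The letter $Y$ denotes a Banach space, $Z$ an Asplund space, and $B_Y$ the closed unit ball of $Y$. We write $cl^*$ for weak* closure. For a bounded set $A\subseteq Y^*$, put

$$\widehat A=\bigcup\{cl^*A_0:\ A_0\subseteq A\text{ countable}\}.$$

The set $\widehat A$ contains the weak* closure of each of its countable subsets. In particular it is norm closed and weak* sequentially closed. It is convex when $A$ is convex.

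**Definition 1** The space $Y$ is *weakly Lindelöf* if every family of weakly closed sets with empty intersection has a countable subfamily with empty intersection. It has *property (C)* if this holds for families of closed convex sets.

Thus $Y$ is weakly Lindelöf exactly when every inconsistent system $\{g_i\le0\}$ of weakly lower semicontinuous constraints has a countable inconsistent subsystem. Weakly Lindelöf spaces have (C).

**Definition 2** The dual ball of $Y$ is *countably tight* if $cl^*A=\widehat A$ for every bounded $A\subseteq Y^*$. We call it *monolithic* if $cl^*A$ is weak* metrizable for every bounded countable $A$. The space $Y$ has *Efremov's property (E)* if, for every bounded convex $A\subseteq Y^*$, each point of $cl^*A$ is the weak* limit of a sequence in $A$.

**Theorem 1** [19] *$Y$ has (C) if and only if $cl^*A=\widehat A$ for every bounded convex $A\subseteq Y^*$.*

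Hence (E) implies (C), and the two are equivalent when the dual ball is monolithic.

These notions are statements about alternatives. For a bounded set $A$, the linear system $\{\langle a,x\rangle\ge1,\ a\in A\}$ is inconsistent exactly when $0\in cl^*conv\,A$. Property (C) makes this certificate countable, and (E) makes it a sequence. The disjunctive system $\{\max_{j\le r}|\langle a,x_j\rangle|\ge1,\ a\in A\}$ is inconsistent for every $r$ exactly when $0\in cl^*A$. Countable tightness makes that certificate countable.

**Theorem 2** [13] *Under PFA, every Banach space with (C) has a countably tight dual ball.*

For a locally Lipschitz function $g$, we denote by $\partial_Fg$, $\partial_Mg$ and $\partial_Cg$ its Fréchet, Mordukhovich and Clarke subdifferentials.

**Theorem 3** [11, 14] *Let $g:Z\to\mathbb R$ be locally Lipschitz and let $x\in Z$.*

(i) *$\partial_Mg(x)$ is nonempty and bounded. It consists of the weak\* limits of sequences $\eta_k\in\partial_Fg(x_k)$ with $x_k\to x$.*

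(ii) *$\partial_Cg(x)=cl^*conv\,\partial_Mg(x)$.*

(iii) *Bounded sequences in $Z^*$ have weak\* convergent subsequences.*

(iv) *If $K\subseteq Z^*$ is weak\* compact, then $cl^*conv\,K$ is the norm closure of $conv\,K$.*

Part (iv) is Haydon's theorem, which applies because $Z$ contains no copy of $\ell_1$. We also use the following case of Theorem 6 in [2].

**Theorem 4** [2] *Let $\emptyset\ne A\subseteq Y^*$, and suppose that $conv\,A$ is weak\* closed and does not contain $0$. Then some $d\in Y$ satisfies $\langle a,d\rangle<0$ for all $a\in A$.*

Our reference for set theory is [12]. A *club* is a closed unbounded subset of $\omega_1$. For a limit ordinal $\delta$, "for $\xi$ near $\delta$" means for all $\xi$ in some interval $(\gamma,\delta)$ with $\gamma<\delta$. A *ladder* on $\delta$ is a cofinal subset of $\delta$ of order type $\omega$.

The principle ♦ holds in the constructible universe and implies CH. We use it in the following standard form:

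> If $0<|\Gamma|\le\aleph_1$, there are maps $f_\delta:\delta\times\delta\to\Gamma$, $\delta<\omega_1$, such that for every $f:\omega_1\times\omega_1\to\Gamma$, every club contains a $\delta$ with $f|_{\delta\times\delta}=f_\delta$.

The weaker principle ♣ [16] provides a ladder $\Lambda_\delta$ on each countable limit ordinal $\delta$, such that every uncountable subset of $\omega_1$ contains some $\Lambda_\delta$.

## 3 Countable Alternative Theorems

In this section, $E\ne\{0\}$ is a separable Banach space, called the fibre, and $G$ is a group of linear isometries of $E$ onto itself.

The construction draws on three earlier ideas. Perfect preimages of $\omega_1$ containing no copy of $\omega_1$ were studied by Fremlin and Nyikos (see [10]). Coherent families on $\omega_1$ are treated as cocycles in [5]. Ladders were used to build a weakly Lindelöf function space by Pol [18].

**Definition 3** A *twist* is a family $c(\xi,\beta)\in G$, $\xi\le\beta<\omega_1$, such that $c(\beta,\beta)=\mathrm{Id}$ and, for every limit ordinal $\delta\le\beta$,

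$$c(\xi,\beta)=c(\xi,\delta)\,c(\delta,\beta)\quad\text{for $\xi$ near }\delta. \tag{1}$$

The space $Y(c)$ consists of the countably supported maps $y:\omega_1\to E$ such that

$$\lim_{\xi\uparrow\delta}\|y(\xi)-c(\xi,\delta)y(\delta)\|=0\quad\text{for every limit }\delta<\omega_1. \tag{2}$$

It carries the norm $\|y\|=\sup_\xi\|y(\xi)\|$.

A twist can be prescribed freely along ladders.

**Lemma 5** *For each countable limit ordinal $\delta$, let a ladder $\Lambda_\delta$ and a map $\kappa_\delta:\Lambda_\delta\to G$ be given. Then there is a twist with $c(\xi,\delta)=\kappa_\delta(\xi)$ whenever $\xi\in\Lambda_\delta$.*

*Proof* We define $c(\cdot,\beta)$ by recursion, always with $c(\beta,\beta)=\mathrm{Id}$. At a successor, put $c(\xi,\beta+1)=c(\xi,\beta)$ for $\xi\le\beta$. This preserves (1).

At a limit $\beta$, write $\Lambda_\beta=\{\beta_0<\beta_1<\cdots\}$, $J_0=[0,\beta_0]$ and $J_m=(\beta_{m-1},\beta_m]$. Put

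$$c(\xi,\beta)=c(\xi,\beta_m)\,\kappa_\beta(\beta_m)\qquad(\xi\in J_m).$$

This gives the prescribed values. If a limit $\delta$ lies in $J_m$, so do all $\xi$ near $\delta$, and (1) for $\beta$ follows from (1) for $\beta_m$. For $\delta=\beta$, (1) is trivial. □

Let $P_\beta y$ equal $y$ on $[0,\beta]$ and $0$ elsewhere. Then $P_\beta$ is a projection of $Y(c)$, and we denote its range by $Y_\beta$.

**Lemma 6** *Let $c$ be a twist and $Y=Y(c)$.*

(i) *The formula $y(\xi)=c(\xi,\beta)u(\xi)$, $\xi\le\beta$, defines an isometry $u\mapsto y$ of $C([0,\beta],E)$ onto $Y_\beta$. The space $Y$ is a Banach space of density $\aleph_1$.*

(ii) *$Y^*=\ell_1(\omega_1,E^*)$ isometrically, with the pairing $\sum_\xi\langle\varphi_\xi,y(\xi)\rangle$.*

(iii) *The dual ball of $Y$ is monolithic.*

*Proof*

(i) Let $\delta\le\beta$ be a limit. By (1), $\|y(\xi)-c(\xi,\delta)y(\delta)\|=\|u(\xi)-u(\delta)\|$ for $\xi$ near $\delta$. So (2) says precisely that $u$ is continuous. The spaces $Y_\beta$ are therefore complete and separable, and they increase strictly. Every countable subset of $Y$ lies in one of them, which gives the second assertion.

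(ii) Since $[0,\beta]$ is countable and compact, $C([0,\beta],E)^*=\ell_1([0,\beta],E^*)$. By (i), the restriction of $y^*\in Y^*$ to $Y_\beta$ is represented by a unique family $(\varphi_\xi)_{\xi\le\beta}$, whose $\ell_1$-norm is the norm of that restriction. By uniqueness these families extend one another, and their union represents $y^*$.

(iii) A countable subset of $Y^*$ is supported in some $[0,\beta]$, so it lies in the weak* closed subspace $P_\beta^*Y^*$. The weak* topology of this subspace is determined by the separable space $Y_\beta$, and is thus metrizable on bounded sets. □

The next alternative reduces the weak Lindelöf property to a system of inequalities in the fibre.

**Theorem 7** *Assume ♦. Then one, and only one, of the following is true:*

(i) *$Y(c)$ is weakly Lindelöf for some twist $c$;*

(ii) *there are $v\in E$ and $\varphi_1,\dots,\varphi_r\in E^*$ such that $\max_j|\langle\varphi_j,Tv\rangle|\ge1$ for all $T\in G$.*

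*Proof* Suppose that (ii) holds, and let $c$ be any twist. The sets

$$\{y\in Y(c):\ \max_j|\langle\varphi_j,y(\xi)\rangle|\ge1\ \text{ for all }\xi\le\beta\},\qquad\beta<\omega_1,$$

are weakly closed and decreasing. They are nonempty, as we see by taking $u\equiv v$ in Lemma 6(i). Their intersection is empty because supports are countable. So (i) fails.

Now suppose that (ii) fails. Then for every $v\in E$ and every finite $\Phi\subseteq E^*$ there is $T\in G$ with

$$|\langle\varphi,Tv\rangle|<\tfrac12\qquad(\varphi\in\Phi). \tag{3}$$

*Step 1: the twist.* Fix a countable dense set $V\subseteq E$. A *test* is a finite subset $t$ of $\omega_1\times E^*$, and $supp\,t$ is the set of its first coordinates. Let $\Gamma$ consist of all tests and one further symbol $\dagger$. Since $E$ is separable and CH holds, $|\Gamma|=\aleph_1$. Take the maps $f_\delta$ given by ♦.

Fix a limit $\delta$. For $k<\delta$, let $H_{\delta,k}$ be the set of $\gamma<\delta$ for which $f_\delta(k,\gamma)$ is a test supported in $(\gamma,\delta)$. Call $k$ *active at $\delta$* if $H_{\delta,k}$ is cofinal in $\delta$. If no $k$ is active, choose $\Lambda_\delta$ and $\kappa_\delta$ arbitrarily.

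Otherwise, let $(k_m,v_m)_{m\in\mathbb N}$ list every pair $(k,v)$, with $k$ active and $v\in V$, infinitely often. Choose $\gamma_m\in H_{\delta,k_m}$ strictly increasing to $\delta$, so that $\gamma_{m+1}$ lies above the support of $t_m=f_\delta(k_m,\gamma_m)$. By (3), choose $T_m\in G$ with

$$|\langle\varphi,T_mv_m\rangle|<\tfrac12\qquad\text{for all }(\xi,\varphi)\in t_m. \tag{4}$$

The set $\Lambda_\delta=\bigcup_m(\{\gamma_m\}\cup supp\,t_m)$ is a ladder. Let $\kappa_\delta$ equal $\mathrm{Id}$ at $\gamma_m$ and $T_m$ on $supp\,t_m$. Lemma 5 gives a twist such that, at every limit $\delta$ with an active index,

$$c(\gamma_m,\delta)=\mathrm{Id},\qquad c(\xi,\delta)=T_m\quad(\xi\in supp\,t_m). \tag{5}$$

Put $Y=Y(c)$. As $Y$ is a countable union of multiples of $B_Y$, it suffices to show that $B_Y$ is weakly Lindelöf. Let $\mathcal U$ be a cover of $B_Y$ by relatively weakly open sets.

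*Step 2: coding the cover.* Fix countable bases $\mathcal N_\beta$ and $\mathcal O$ for the norm topologies of $Y_\beta$ and $E$. Enumerate as $(\beta_k,N_k,O_k,M_k)$, $k<\omega_1$, all quadruples with

$$\beta_k<\omega_1,\quad N_k\in\mathcal N_{\beta_k},\quad O_k\in\mathcal O,\quad M_k\in\{1,2,\dots\}.$$

For $k,\gamma<\omega_1$ and a test $t$, define

$$W(k,\gamma,t)=\{z\in B_Y:\ P_{\beta_k}z\in N_k,\ \ z(\gamma)\in O_k,\ \ |\langle\varphi,z(\xi)\rangle|<1\text{ for all }(\xi,\varphi)\in t\}.$$

Let $S_k$ be the set of $\gamma$ for which some test $t$ has the following three properties:

* $t$ is supported in $(\gamma,\omega_1)$;
* the functionals occurring in $t$ have norm at most $M_k$;
* $W(k,\gamma,t)$ is contained in a member of $\mathcal U$.

For $\gamma\in S_k$, let $f(k,\gamma)$ be such a test. For $\gamma\notin S_k$, put $f(k,\gamma)=\dagger$.

Only countably many $k$ share a given value of $\beta_k$. By the usual closure argument, there is a club of limit ordinals $\delta$ satisfying:

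(a) if $\beta_k<\delta$, then $k<\delta$;

(b) if $k<\delta$ and $S_k$ is countable, then $S_k\subseteq\delta$;

(c) if $k<\delta$ and $S_k$ is uncountable, then $S_k\cap\delta$ is cofinal in $\delta$;

(d) if $k,\gamma<\delta$ and $\gamma\in S_k$, then $supp\,f(k,\gamma)\subseteq\delta$.

Fix such a $\delta$ with $f|_{\delta\times\delta}=f_\delta$.

*Step 3: a countable subcover.* We show that $B_Y$ is covered by the countably many sets

$$W(k,\gamma,f(k,\gamma)),\qquad k<\delta,\quad\gamma\in S_k\cap\delta. \tag{6}$$

Each of them lies in a member of $\mathcal U$, so this will finish the proof.

Let $y\in B_Y$ and $p=P_\delta y$. By Lemma 6(ii), the functionals $z\mapsto\langle\varphi,z(\xi)\rangle$ span a norm dense subspace of $Y^*$, so they generate the weak topology of $B_Y$. Hence some $U\in\mathcal U$ contains a set

$$\{z\in B_Y:\ |\langle\varphi_j,z(\xi_j)-p(\xi_j)\rangle|<1,\ \ j=1,\dots,r\}.$$

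Take an integer $M\ge\max(1,\max_j\|\varphi_j\|)$, and take $\beta<\delta$ above all those $\xi_j$ that are less than $\delta$. Choose $N\in\mathcal N_\beta$ containing $P_\beta y$ and $O\in\mathcal O$ containing $y(\delta)$, both of diameter less than $1/M$. Let $k$ be the index of $(\beta,N,O,M)$, and put $t=\{(\xi_j,\varphi_j):\xi_j>\delta\}$. Since $p$ vanishes above $\delta$, we have $W(k,\delta,t)\subseteq U$. Thus $\delta\in S_k$.

By (a), $k<\delta$, and so $S_k$ is uncountable by (b). By (d), $H_{\delta,k}=S_k\cap\delta$. By (c), $k$ is active at $\delta$.

Choose $v\in V$ with $\|v-y(\delta)\|<1/(4M)$. There are arbitrarily large $m$ with $(k_m,v_m)=(k,v)$. For large such $m$, (2) and (5) give

$$y(\gamma_m)\in O,\qquad\|y(\xi)-T_my(\delta)\|<\frac1{4M}\quad(\xi\in supp\,t_m).$$

Here $t_m=f(k,\gamma_m)$, so its functionals have norm at most $M$. For $(\xi,\varphi)\in t_m$, (4) yields

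$$|\langle\varphi,y(\xi)\rangle|\le M\|y(\xi)-T_my(\delta)\|+M\|y(\delta)-v\|+|\langle\varphi,T_mv\rangle|<1.$$

Since also $P_\beta y\in N$, the point $y$ belongs to $W(k,\gamma_m,t_m)$, which is one of the sets (6). □

We now choose a fibre in which $n$ vectors can always be moved weakly close to $0$ together, while $n+1$ vectors cannot. This gives the main result.

**Theorem 8** *Assume ♦, and let $n\ge1$. There is a Banach space $Y$ of density $\aleph_1$ such that*

(i) *$Y^n$ is weakly Lindelöf, and $Y$ has properties (C) and (E);*

(ii) *$Y^{n+1}$ is not weakly Lindelöf;*

(iii) *the dual ball of $Y$ is not countably tight.*

*Proof* Let $\mathbb S$ be the unit sphere of $\mathbb R^{n+1}$. Let $E$ be the space of odd continuous real functions on $\mathbb S$, with the supremum norm. Let $G$ consist of the maps $v\mapsto v\circ h$, where $h$ is an odd homeomorphism of $\mathbb S$.

(i) Let $G$ act diagonally on $E^n$, which carries the maximum norm. We check that statement (ii) of Theorem 7 fails for this action.

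Fix $v=(v_1,\dots,v_n)\in E^n$ and finitely many functionals on $E^n$. Represent each functional by $n$ signed Borel measures on $\mathbb S$, and let $\mu$ be the sum of the variations of all these measures.

By the Borsuk–Ulam theorem, the odd map $v:\mathbb S\to\mathbb R^n$ vanishes at some pair of points $\pm a$. By Fubini's theorem, $\mu(\mathbb S\cap u^\perp)=0$ for almost every $u\in\mathbb S$ with respect to surface measure. Fix such a $u$ and an orthogonal map $R$ with $Ru=a$. For $\lambda>0$, the map

$$h_\lambda(s)=\frac{R(s+\lambda(s\cdot u)u)}{|s+\lambda(s\cdot u)u|}$$

is an odd homeomorphism of $\mathbb S$. If $s\notin u^\perp$, then $h_\lambda(s)$ tends to $a$ or to $-a$ as $\lambda\to\infty$. Hence $v_i\circ h_\lambda\to0$ boundedly and $\mu$-almost everywhere. By dominated convergence, all the given functionals tend to $0$ on $v\circ h_\lambda$.

Theorem 7 therefore gives a twist $c$ whose space with fibre $E^n$ is weakly Lindelöf. That space is $Y^n$, where $Y=Y(c)$ is formed with fibre $E$. In particular $Y$ is weakly Lindelöf, so it has (C). By Theorem 1 and Lemma 6(iii), it has (E).

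(ii) For $\xi<\omega_1$ and $s\in\mathbb S$, define $e_{\xi,s}\in B_{Y^*}$ by $\langle e_{\xi,s},y\rangle=y(\xi)(s)$. Consider the following system of weakly continuous equations on $Y^{n+1}$:

$$\sum_{i=0}^n\langle e_{\xi,s},y_i\rangle^2=1\qquad(\xi<\omega_1,\ s\in\mathbb S). \tag{7}$$

It has no solution, since supports are countable.

Let $\pi_0,\dots,\pi_n\in E$ be the coordinate functions. Given $\beta<\omega_1$, define $y_i^\beta\in Y_\beta$ by $y_i^\beta(\xi)=c(\xi,\beta)\pi_i$ for $\xi\le\beta$. We have $\sum_i(\pi_i\circ h)^2=1$ for every homeomorphism $h$ of $\mathbb S$, so these vectors satisfy all equations with $\xi\le\beta$. Every countable subsystem of (7) is thus consistent, and $Y^{n+1}$ is not weakly Lindelöf.

(iii) Let $A$ be the set of all $e_{\xi,s}$. Any finite subset of $Y$ is annihilated by $e_{\xi,s}$ for large $\xi$, so $0\in cl^*A$. A countable subset of $A$ lies, for some $\beta$, in the weak* closed set $\{y^*:\sum_i\langle y^*,y_i^\beta\rangle^2=1\}$. Hence $0\notin\widehat A$. □

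The case $n=1$ answers both problems under ♦. It also has a consequence for spaces $C_p(X)$ of continuous functions with the pointwise topology. Arhangel'skii proved under PFA that compact subspaces of $C_p(X)$ are countably tight whenever $X$ is a Lindelöf Tychonoff space (see [1]). This statement fails under ♦, because $B_{Y^*}$ embeds in $C_p(X)$ when $X$ is $Y$ with its weak topology.

The spaces of Theorem 8 contain $E$, whose dual is nonseparable, so they are not Asplund. For an Asplund example we take $E=\mathbb R$ and $G=\{1,-1\}$ for the rest of this section. We write $e_\xi$ for the functional $y\mapsto y(\xi)$.

**Definition 4** An *orientation* of a closed set $D\subseteq\omega_1$ is a map $\sigma:D\to\{1,-1\}$ such that, for each limit ordinal $\delta\in D$, we have $\sigma(\xi)=c(\xi,\delta)\sigma(\delta)$ for all $\xi\in D$ near $\delta$.

**Lemma 9** *If no club has an orientation, then $Y(c)$ has property (C).*

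*Proof* Suppose that $Y=Y(c)$ fails (C). By Theorem 1 and a translation, there is a bounded convex $A\subseteq Y^*$ with $0\in cl^*A\setminus\widehat A$.

Since $Y_\beta$ is separable, some sequence in $A$ tends to $0$ pointwise on $Y_\beta$. Let $\mu_\beta\in\widehat A$ be a weak* cluster point of that sequence. As an element of $\ell_1(\omega_1)$, it is supported in $(\beta,\omega_1)$. Let $D$ be the club of limit ordinals $\delta$ such that $\mu_\beta$ is supported in $[0,\delta)$ for all $\beta<\delta$.

For $\delta\in D$, take $\beta_m\uparrow\delta$. A cluster point of $(\mu_{\beta_m})$ belongs to $\widehat A\cap P_\delta^*Y^*$ and annihilates $Y_\beta$ for all $\beta<\delta$. It is therefore a multiple of $e_\delta$. So

$$R_\delta=\{r\in\mathbb R:\ re_\delta\in\widehat A\}$$

is a nonempty interval that does not contain $0$. Let $\sigma(\delta)$ be the common sign of its elements.

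We claim that $\sigma$ is an orientation of $D$. If not, there are $\delta\in D$ and $\xi_m\uparrow\delta$ in $D$ with $\sigma(\xi_m)=-c(\xi_m,\delta)\sigma(\delta)$. Choose $r_m\in R_{\xi_m}$. As $A$ is bounded, we may assume that $|r_m|\to r\ge0$. By (2), for every $y\in Y$,

$$r_my(\xi_m)=|r_m|\,\sigma(\xi_m)c(\xi_m,\delta)y(\delta)+o(1)\longrightarrow-r\sigma(\delta)y(\delta).$$

Hence $-r\sigma(\delta)\in R_\delta$, contrary to the definition of $\sigma(\delta)$. So the club $D$ has an orientation. □

**Theorem 10** *The following statement holds under ♣, and it is also relatively consistent with ZFC+MA+¬CH: there is an Asplund space $Z$ with properties (C) and (E), whose dual is isometric to $\ell_1(\omega_1)$, and whose dual ball is monolithic but not countably tight.*

*Proof* Let $c$ be any twist and $Z=Y(c)$. Each separable subspace of $Z$ lies in some $Y_\beta$, which has a separable dual. So $Z$ is Asplund. Lemma 6 identifies $Z^*$ and shows that the dual ball is monolithic.

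For $A=\{\pm e_\xi:\xi<\omega_1\}$ we have

$$0\in cl^*A\setminus\widehat A. \tag{8}$$

Indeed, supports are countable, while the vector $c(\cdot,\beta)\in Y_\beta$ has modulus $1$ on $[0,\beta]$. By Lemma 9, it remains to find a twist for which no club has an orientation.

*Under ♣.* Take the ladders given by ♣, and let $\kappa_\delta$ alternate between $1$ and $-1$ along $\Lambda_\delta$. Let $c$ be given by Lemma 5. Suppose that $\sigma$ orients a club $D$. Then $\sigma$ is constant on an uncountable subset of $D$, and hence on some $\Lambda_\delta\subseteq D$. Since $D$ is closed, $\delta\in D$. So $c(\xi,\delta)=\sigma(\xi)\sigma(\delta)$ is eventually constant along $\Lambda_\delta$, a contradiction.

*With MA+¬CH.* Start in the constructible universe, with the twist just defined. For each club $D$, let $\mathcal T_D$ be the tree of orientations of the sets $D\cap[0,\beta]$, $\beta\in D$, ordered by inclusion. An uncountable chain would orient $D$. So the disjoint union $\mathcal T$ of all these trees has no uncountable chain.

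By [4], for any tree without uncountable chains there is a ccc forcing that makes it a countable union of antichains. Apply this to $\mathcal T$, and then force MA+¬CH by a further ccc forcing. In the final model, $\omega_1$ is preserved and $c$ is still a twist.

Suppose that some club has an orientation $\sigma$ in that model. Every club of a ccc extension contains a ground model club, so we may assume that the domain $D$ of $\sigma$ is in the ground model. For $\beta\in D$, (1) shows that $\xi\mapsto\sigma(\xi)c(\xi,\beta)$ is locally constant on the compact set $D\cap[0,\beta]$. This map is thus determined by finitely many ordinals and signs. Hence $\sigma|_{D\cap[0,\beta]}$ belongs to the ground model, and so to $\mathcal T_D$. These restrictions form an uncountable chain in a countable union of antichains, which is impossible. □

In particular, PFA cannot be weakened to MA+¬CH in Theorem 2, and the result of [9] does not extend from $C(K)$ spaces to all Banach spaces.

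## 4 Constraint Qualification Conditions

Consider the problem

$$\min\{f(x):\ x\in\Omega,\ \ g_i(x)\le0,\ i=1,\dots,m\}, \tag{P}$$

where $\Omega$ is an open convex subset of an Asplund space $Z$ and the functions are locally Lipschitz on $Z$. Let $x^0$ be a feasible point whose active index set $I_{x^0}$ is nonempty. Put

$$\Sigma_M=\bigcup_{i\in I_{x^0}}\partial_Mg_i(x^0),\qquad\Sigma_C=\bigcup_{i\in I_{x^0}}\partial_Cg_i(x^0).$$

We consider three Constraint Qualification (CQ) conditions at $x^0$.

**Cottle–Clarke–CQ (CCCQ)** Some $d\in Z$ satisfies $\langle\zeta,d\rangle<0$ for all $\zeta\in\Sigma_C$.

**Cottle–Mordukhovich–CQ (CMCQ)** Some $d\in Z$ satisfies $\langle\zeta,d\rangle<0$ for all $\zeta\in\Sigma_M$.

**Uniform Independence–Mordukhovich–CQ (UIMCQ)** $\inf\{\|\zeta\|:\zeta\in conv\,\Sigma_M\}>0$.

The first two are equivalent forms of the conditions with the same names in [2]. Theorem 9(v) of [2] derives (CMCQ) from $0\notin conv\,\Sigma_M$ when this convex hull is weak* closed. Those hypotheses imply (UIMCQ), which makes no reference to weak* closures.

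The next theorem relates these conditions. Parts (i)–(iv) use no additional axioms. The example in (vi) is modelled on the subdifferential in $C[0,\omega_1]$ that Borwein and Fitzpatrick [6] showed not to be weak* closed; their space fails (C).

**Theorem 11** *Let $Z$ be an Asplund space, and let $g$ denote an arbitrary locally Lipschitz function on $Z$.*

(i) *(CCCQ) $\Longleftrightarrow$ (CMCQ) $\Longrightarrow$ (UIMCQ).*

(ii) *If (UIMCQ) $\Longrightarrow$ (CMCQ) for all problems (P) on $Z$, then $Z$ has (C).*

(iii) *Suppose that the dual ball is monolithic. If $x_k\to x$, $\zeta_k\in\partial_Mg(x_k)$ and $\zeta_k\to\zeta$ weak\*, then $\zeta\in\partial_Mg(x)$.*

(iv) *Suppose that the dual ball is monolithic and $Z$ has (C). Then $\partial_Cg(x)$ is the norm closure of $conv\,\partial_Mg(x)$ for every $x$, and (UIMCQ) $\Longleftrightarrow$ (CMCQ).*

(v) *Under PFA, the hypotheses of (iv) imply that every set $\partial_Mg(x)$ is weak\* closed.*

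(vi) *Under ♣, and in a model of MA+¬CH, some Asplund space satisfies the hypotheses of (iv) although $\partial_M(-\|\cdot\|)(0)$ is not weak\* closed.*

*Proof*

(i) Fix $x,d\in Z$, and let $\alpha$ be the supremum of $\langle\cdot,d\rangle$ on $\partial_Mg(x)$. By Theorem 3(i), there are $x_k\to x$ and $\eta_k\in\partial_Fg(x_k)$ with $\langle\eta_k,d\rangle\to\alpha$. The sequence $(\eta_k)$ is bounded, so a subsequence converges weak* to an element of $\partial_Mg(x)$. Thus $\alpha$ is attained. By Theorem 3(ii), it is also the maximum on $\partial_Cg(x)$.

It follows that $\langle\cdot,d\rangle$ attains the same maximum on $\Sigma_M$ as on $\Sigma_C$, which proves the equivalence. If this maximum is $-\varepsilon<0$, then $\|\zeta\|\ge\varepsilon/\|d\|$ on $conv\,\Sigma_M$.

(ii) For a nonempty bounded set $A\subseteq Z^*$, define the Lipschitz function $g_A(x)=\inf_{a\in A}\langle a,x\rangle$. We first show, by Šmulian's classical argument, that

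$$\partial_Mg_A(0)\subseteq\widehat A. \tag{9}$$

Let $\eta\in\partial_Fg_A(x)$, and choose $a_k\in A$ with $\langle a_k,x\rangle\to g_A(x)$. Given $\varepsilon>0$, there is $\rho>0$ such that

$$\langle a_k,x+h\rangle\ge g_A(x+h)\ge g_A(x)+\langle\eta,h\rangle-\varepsilon\rho\qquad(\|h\|\le\rho).$$

Hence $\limsup_k\|a_k-\eta\|\le\varepsilon$. So $a_k\to\eta$ in norm, and $\eta\in\widehat A$. Since $\widehat A$ is weak* sequentially closed, (9) follows from Theorem 3(i).

If $Z$ fails (C), take a bounded convex $A$ with $0\in cl^*A\setminus\widehat A$. Consider the single constraint $g_A\le0$ at $x^0=0$, with $\Omega=Z$. The set $\widehat A$ is convex and norm closed, so (UIMCQ) holds by (9). On the other hand, $0\in cl^*A$ implies that $g_A$ has a maximum at $0$. Therefore $0\in\partial_Cg_A(0)$. So (CCCQ) fails, and by (i) so does (CMCQ).

(iii) Write each $\zeta_k$ as the weak* limit of $\eta_{k,l}\in\partial_Fg(x_{k,l})$, where $\|x_{k,l}-x_k\|<1/k$. After discarding finitely many $k$, the $\eta_{k,l}$ form a bounded countable set. Its weak* closure is metrizable and contains $\zeta$ and the remaining $\zeta_k$. We can thus choose $l(k)$ with $\eta_{k,l(k)}\to\zeta$ weak*. Since $x_{k,l(k)}\to x$, we get $\zeta\in\partial_Mg(x)$.

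(iv) Let $\zeta\in\partial_Cg(x)$. By Theorems 1 and 3(ii), $\zeta\in cl^*conv\,A_0$ for some countable $A_0\subseteq\partial_Mg(x)$. The compact set $K=cl^*A_0$ is metrizable, so $K\subseteq\partial_Mg(x)$ by (iii). By Theorem 3(iv), $\zeta$ lies in the norm closure of $conv\,K$. The reverse inclusion follows from Theorem 3(ii).

Consequently $conv\,\Sigma_C$ lies in the norm closure of $conv\,\Sigma_M$, so (UIMCQ) gives $0\notin conv\,\Sigma_C$. This set is weak* compact, being the convex hull of finitely many weak* compact convex sets. Theorem 4 yields (CCCQ), and (i) completes the proof of this part.

(v) By Theorem 2, each point of $cl^*\partial_Mg(x)$ lies in $cl^*A_0$ for some countable $A_0\subseteq\partial_Mg(x)$. As in (iv), $cl^*A_0\subseteq\partial_Mg(x)$.

(vi) Take the space of Theorem 10 and $A=\{\pm e_\xi:\xi<\omega_1\}$, so that $g_A=-\|\cdot\|$. By (8) and (9), $0\notin\partial_Mg_A(0)$.

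If $\xi$ is a successor ordinal, the indicator $1_{\{\xi\}}$ belongs to $Z$. For $\lambda>0$, we have $g_A(y)=-y(\xi)$ for all $y$ close to $\lambda1_{\{\xi\}}$. Letting $\lambda\downarrow0$ gives $-e_\xi\in\partial_Mg_A(0)$. Since supports are countable, $0$ is in the weak* closure of these functionals. □

By (ii) and (iv), among Asplund spaces with monolithic dual ball, property (C) is exactly what makes (UIMCQ) a valid test for Cottle's condition. By (v) and (vi), ZFC does not decide whether the validity of this test forces Mordukhovich subdifferentials in such spaces to be weak* closed, provided PFA is consistent.
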